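# Designed Inputs Remove the Interpolation Peak of Kernel Ridge Regression at Every Polynomial Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n\asymp d^K$ inputs are drawn independently from a high-dimensional sphere, the test error of kernel ridge regression (KRR) follows a Marchenko–Pastur formula whose variance term can diverge at the interpolation threshold. We ask what the best learning curve is when the inputs may be chosen in advance. For every $K$ and every limiting sample ratio, we construct inputs on which the degree-$K$ part of the kernel matrix is asymptotically a multiple of a projection, and we compute the exact limits of the training and test errors. The divergence disappears. With tuned regularization, the test error matches a lower bound that holds for all linear estimators and all designs of vanishing coherence. If the teacher has degree at most $K$, the bound holds for all designs. The construction rests on a coding theorem: for every $K$ there are binary linear codes whose radius-$K$ balls tile the cube up to a vanishing fraction.

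## 1 Introduction

Given a positive semi-definite kernel with Hilbert space $\mathcal H$ and data $(x_i,y_i)_{i\le n}$, kernel ridge regression returns
$$\hat h=\arg\min_{h\in\mathcal H}\ \sum_{i=1}^n(y_i-h(x_i))^2+\lambda\|h\|_{\mathcal H}^2 .$$
Its *training error* $\mathcal E_{\rm train}$ is the minimum value divided by $n$. If $h_\star$ is the regression function, its *test error* is
$$\mathcal E_{\rm test}=\mathbb E_{x}\big(\hat h(x)-h_\star(x)\big)^2 ,$$
where throughout the test point $x$ is uniform on a sphere in $\mathbb R^d$.

Both errors are well understood when the training inputs are also independent and uniform. An inner-product kernel learns the degree-$K$ component of $h_\star$ when $n$ is comparable to $N_K\sim d^K/K!$, the dimension of the degree-$K$ spherical harmonics (Ghorbani et al., 2021). Hu and Lu (2022), Misiakiewicz (2022) and Xiao et al. (2022) found the limiting errors when $n/N_K\to\delta$, confirming predictions of Canatar et al. (2021). For every $K$ the answer is an integral against the Marchenko–Pastur law. At $\delta=1$ this law reaches down to zero, so a weakly regularized estimator has a large peak in its test error there. Later work gives non-asymptotic bounds (Misiakiewicz and Saeed, 2024) and treats anisotropic inputs (Rizzi et al., 2026), again under independent sampling.

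Is the peak forced by having as many samples as unknowns, or does it come from the sampling? More generally, what is the best learning curve at $n\asymp d^K$ if we may choose the inputs?

For $K=1$ one takes orthogonal inputs. For general $K$, the analogue is a set of about $N_K$ points whose tensor powers $x_i^{\otimes K}$ are nearly orthogonal. This imposes about $n^2$ conditions on only $nd$ coordinates, and the classical constructions meet them in special cases only.

- For $K=2$, $\delta=1$ and $d$ a power of $4$, Kerdock codes give such a set (Calderbank et al., 1997).
- For any $K$, duals of BCH codes (Bose and Ray-Chaudhuri, 1960) make the multilinear monomials of degree $K$ exactly orthogonal. They use about $K!\,N_K$ points, far beyond the peak.
- An exact solution for all polynomials of degree at most $K$ would be a tight spherical $2K$-design (Delsarte et al., 1977). For $K\ge3$ and $d\ge3$ none exists (Bannai and Damerell, 1979).

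We show that asymptotic solutions exist for every $K$, every $\delta$ and all large $d$. They lead to explicit learning curves, which we prove optimal. We know of no earlier construction that removes the factor $K!$ for any $K\ge3$.

The main step is a procedure that halves the number of representations of a vector as a sum of $K$ elements of a given family. Two of its ingredients have precedents. Replacing each element by a coset of a subspace resembles the concatenating constructions for covering codes (see Cohen et al., 1997). Prescribing many determinants at once is in the spirit of Valiant (1979). To pass from one code to all dimensions, we place a small frame on each block of a packing, as in Fickus et al. (2012), using graphs of polynomials as blocks, as in DeVore (2007).

## 2 Main Results

### 2.1 Model

We use the kernel and teacher of Hu and Lu (2022) and change the inputs. Let $\mathbb S$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$. A *design* is a list $x_1,\dots,x_n\in\mathbb S$, and its *coherence* is $\max_{i\ne j}|\langle x_i,x_j\rangle|/d$. The kernel is $f(\langle x,x'\rangle/d)$, and the labels are
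$$y_i=h_\star(x_i)+z_i,\qquad h_\star(x)=g(\langle x,\xi\rangle/\sqrt d),$$
with independent noise $z_i\sim\mathcal N(0,\sigma^2)$.

The designer does not know the teacher direction. Accordingly, $\xi$ is uniform on $\mathbb S$, and $\xi$, the noise and the design are independent. Equivalently, $\xi$ is arbitrary and the design is rotated at random before use.

### 2.2 Technical Assumptions

- **(A.1)** The integer $K\ge1$ is fixed, $d\to\infty$, and $n/N_K\to\delta\in(0,\infty)$.
- **(A.2)** $f(z)=\sum_{k\ge0}\mu_kz^k$ with $\mu_k\ge0$ and $f(1)<\infty$. The parameters $\lambda>0$ and $\sigma\ge0$ are fixed.
- **(A.3)** $g$ is a polynomial, with coefficients $\alpha_k$ in the orthonormal Hermite basis.
- **(A.4)** $\mu_k>0$ for all $k\le\max(K,\deg g)$.

We write
$$t=\max(1,\delta),\qquad \tilde\lambda=\lambda+\sum_{k>K}\mu_k,\qquad \tilde\sigma^2=\sigma^2+\sum_{k>K}\alpha_k^2 .$$

### 2.3 Main Results and Insights

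**Theorem 1.** *Under (A.1) there is a sequence of designs with coherence tending to zero, not depending on $f,g,\lambda,\sigma$, for which the following limits hold in probability whenever (A.2)–(A.4) hold.*

*1. Training error:*
$$\mathcal E_{\rm train}\to\lambda\Big[\frac{\alpha_K^2}{\tilde\lambda+t\mu_K}+\tilde\sigma^2R_\star\Big],\qquad R_\star=\frac1{\tilde\lambda}\Big(1-\frac{\mu_K}{\tilde\lambda+t\mu_K}\Big).\tag{1}$$

*2. Test error:*
$$\mathcal E_{\rm test}\to\sum_{k>K}\alpha_k^2+\alpha_K^2(1-\delta)_++\min(\delta,1)\,\frac{\alpha_K^2\tilde\lambda^2+t\mu_K^2\tilde\sigma^2}{(\tilde\lambda+t\mu_K)^2}.\tag{2}$$

*The expectations of the two errors have the same limits.*

The designs are deterministic apart from $o(n)$ random points, which serve to learn the degrees below $K$.

**Theorem 2.** *Assume (A.1), (A.3) and $\sigma>0$. Take any sequence of deterministic designs and any estimators that are linear in $(y_i)$. The estimators may depend on the design, on $g$ and on $\sigma$. If $\deg g\le K$, or if the coherence tends to zero, then*
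$$\liminf_{d\to\infty}\mathbb E\,\mathcal E_{\rm test}\ \ge\ \sum_{k\ge K}\alpha_k^2-\frac{\delta\,\alpha_K^4}{t\alpha_K^2+\tilde\sigma^2}.\tag{3}$$
*When $\alpha_K\neq0$ and $\tilde\lambda/\mu_K=\tilde\sigma^2/\alpha_K^2$, the limit (2) equals this bound.*

Since (3) holds for every sequence, randomizing among such designs does not help.

**Removal of the peak.** Let $f$ and $g$ have degree $K$. The table compares (2) with the formula of Hu and Lu (2022). The ridgeless limit $\lambda\downarrow0$ is taken after $d\to\infty$.

| | Independent inputs | Designed inputs |
|---|---|---|
| Ridgeless squared bias | $\alpha_K^2(1-\delta)_+$ | $\alpha_K^2(1-\delta)_+$ |
| Ridgeless variance | $\sigma^2\min(\delta,1)/\lvert1-\delta\rvert$ | $\sigma^2\min(\delta,1/\delta)$ |
| Tuned test error at $\delta=1$ | $\frac12\big(\sigma\sqrt{\sigma^2+4\alpha_K^2}-\sigma^2\big)$ | $\alpha_K^2\sigma^2/(\alpha_K^2+\sigma^2)$ |

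With designed inputs the variance never exceeds $\sigma^2$, and the ridgeless curve is non-increasing whenever $\sigma^2\le\alpha_K^2$. Tuning the ridge is no substitute for design: at $\delta=1$ and small noise, the tuned error is of order $\sigma$ for independent inputs and of order $\sigma^2$ for designed ones.

**The optimal curve.** The bound (3) is linear in $\delta$ up to $\delta=1$. Each of the first $N_K$ samples is therefore worth as much as the first.

### 2.4 Asymptotically Perfect Codes

Theorem 1 is derived from the following statement.

**Theorem 3.** *For every $K\ge1$ and $\varepsilon>0$ there are an integer $s\ge1/\varepsilon$, a finite vector space $G$ over $\mathbb F_2$, vectors $a_1,\dots,a_s\in G$, and a family $\mathcal T$ of $K$-subsets of $[s]$ such that the sums $\sum_{j\in T}a_j$, $T\in\mathcal T$, are distinct and*
$$|\mathcal T|\ \ge\ (1-\varepsilon)\max\big(s^K/K!,\ |G|\big).$$

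Thus addition is nearly a bijection from the $K$-subsets onto $G$. Take the $a_j$ as the columns of a parity-check matrix. The radius-$K$ balls around the codewords then cover all but an $\varepsilon$ fraction of $\mathbb F_2^s$, and their total volume is $(1+O_K(\varepsilon))2^s$. Exact tilings with $K\ge2$ come only from trivial codes, repetition codes and the Golay code (Tietäväinen, 1973).

**Remark 1.** It follows that binary covering codes of any fixed radius $K$ can have density arbitrarily close to $1$ at arbitrarily large lengths. We use the patching argument of Krivelevich et al. (2003). Let $C_1$ be the code above and $E$ its uncovered set. Put $s'=\lceil\varepsilon^{1/(2K)}s\rceil$, and let $C_2$ be a product of $K$ padded Hamming codes, with length $s'$, covering radius at most $K$ and density $O_K(1)$. Then $(C_1\times\mathbb F_2^{s'})\cup(E\times C_2)$ has covering radius at most $K$. Its density is
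$$(1+O_K(\varepsilon))(1+s'/s)^K+O_K\big(\varepsilon(1+s/s')^K\big),$$
which tends to $1$ as $\varepsilon\to0$.

### 2.5 Limitations of the Current Work

The construction is iterated, and $s$ grows like a tower of exponentials as $\varepsilon\to0$. Theorem 1 therefore identifies the limit without giving a practical design or a useful rate. We control all but $o(n)$ eigenvalues, which is why $\lambda$ is held fixed as $d\to\infty$. The teacher is assumed to be a polynomial.

The lower bound concerns linear estimators and designs fixed before the labels are seen. When $\deg g>K$, it leaves out designs with non-vanishing coherence. These can behave differently, because a pair $x,-x$ separates the odd and even parts of the teacher.

## 3 Proof of Main Results

### 3.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\circ$ for the entrywise product. Entrywise multiplication by a correlation matrix preserves positive semi-definiteness and does not increase $\|\cdot\|_*$. Constants $C$ do not depend on $d$.

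Let $X$ have rows $x_i$, and put $\Gamma=XX^\top/d$. Let $Y_k\in\mathbb R^{n\times N_k}$ hold the values of an orthonormal basis of degree-$k$ spherical harmonics at the design points, and put $\mathbf Q_k=Y_kY_k^\top/N_k$. This matrix has unit diagonal. The kernel matrix, its resolvent and the second moment of the labels are
$$\mathbf K=\sum_k\mu_{k,d}\mathbf Q_k,\qquad \mathbf R=(\lambda I+\mathbf K)^{-1},\qquad \mathbf C=\mathbb E[yy^\top\mid X]=\sigma^2I+\sum_k\alpha_{k,d}^2\mathbf Q_k .$$
Appendix A recalls that $\mu_{k,d}\to\mu_k$ in $\ell^1$, that $\alpha_{k,d}\to\alpha_k$, and that for fixed $k$,
$$\|\mathbf Q_k-\Gamma^{\circ k}\|_*=o(n)\quad\text{uniformly over designs.}\tag{4}$$

A *scheme* consists of a finite $\mathbb F_2$-vector space $G$, vectors $a_j\in G$ indexed by a finite ordered set $J$, and a family $\mathcal T$ of $K$-subsets of $J$, which we call *good*. Put $a_T=\sum_{j\in T}a_j$. The *fibre* over $b\in G$ is $\{T\in\mathcal T:a_T=b\}$, and the *load* is the largest size of a fibre. The *efficiency* and the *density* are
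$$e=\frac{K!\,|\mathcal T|}{|J|^K},\qquad \varrho=\frac{|J|^K}{K!\,|G|}.$$

A *collision* is a pair $\{T,T'\}$ of distinct members of one fibre. Its *union* is the multiset $S=T\uplus T'$ of size $2K$. The scheme is *closed* if, whenever a good set $U$ is contained in such a union $S$, the complement $S\setminus U$ is also good. In that case $\{U,S\setminus U\}$ is again a collision. Indeed, the vectors indexed by $S$ sum to zero in characteristic two, and $S$ has an index of multiplicity one.

### 3.2 Proof of the Coding Theorem

**Proposition 1.** *Let a scheme have load at most $2m$, efficiency $e$ and density $\varrho$, and let $\eta>0$. Then there is a scheme with at least as many indices, load at most $m$, efficiency at least $(1-\eta)e$, and density $\varrho/2$.*

Theorem 3 follows by iteration. For large $\ell$, let $s_0$ be the largest integer with $\binom{s_0}K\le2^\ell$. Start from $G=\{0\}$ and $J=[s_0]$, with every $K$-subset good, and apply Proposition 1 $\ell$ times with $\eta=\ell^{-2}$. The result has load one. Its efficiency and density tend to $1$ as $\ell\to\infty$, and $|\mathcal T|/|G|=e\varrho$.

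The proof of Proposition 1 uses the following lemma, proved in Appendix B.

**Lemma 1.** *For a finite set $J$ there are an integer $D$ and matrices $B_j\in\mathbb F_2^{(KD-1)\times D}$, $j\in J$, with two properties.*

1. *For each $K$-subset $T$, the kernel of $(r_j)_{j\in T}\mapsto\sum_{j\in T}B_jr_j$ is spanned by one nonzero vector $v_T=(v_{T,j})_{j\in T}$.*
2. *For each $j$, the vectors $v_{T,j}$, $T\ni j$, are linearly independent.*

By the second property, we can choose row vectors $u_j$ that give the products $u_jv_{T,j}$ any prescribed values, in any field of characteristic two.

#### 3.2.1 A Special Case

Suppose that the scheme is closed, and that each fibre is divided into at most $m$ *groups* of size one or two, in such a way that
$$\text{whether a collision is a group depends only on its union.}\tag{5}$$
We will separate the two members of each group by a bit that is constant only on the good sets inside their union.

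Let $\mathcal S$ consist of the unions of the two-member groups and of the good sets that form a group alone. Every good set $T$ is contained in exactly one member $S(T)$ of $\mathcal S$. To see this, let $T$ lie in the union $S$ of a two-member group. By closedness $\{T,S\setminus T\}$ is a collision, and by (5) it is the group of $T$.

For each $S\in\mathcal S$ fix an index $j_S$ of multiplicity one in $S$. Choose row vectors $u_j^S$ and $u_j^*$ over $\mathbb F_2$ with
$$u_j^Sv_{T,j}=\mathbf 1\{j\text{ is the least index of }T\text{ outside }S\},\qquad u_j^*v_{T,j}=\mathbf 1\{j=\min T\},$$
taking $u_j^S=0$ for $j\in S$. The new scheme has
$$J'=J\times(\mathbb F_2^D)^{\mathcal S},\qquad G'=G\times(\mathbb F_2^{KD-1}\times\mathbb F_2)^{\mathcal S}\times\mathbb F_2,$$
$$a'_{(j,r)}=\Big(a_j,\ \big(B_jr^S,\ u_j^Sr^S+\mathbf 1\{j=j_S\}\big)_{S\in\mathcal S},\ \sum_{S\in\mathcal S}u_j^*r^S\Big).$$
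Its good sets are all sets $\{(j,r_j):j\in T\}$ with $T\in\mathcal T$. The efficiency is unchanged. The density is halved, since $|J'|=2^{D|\mathcal S|}|J|$ and $|G'|=2^{KD|\mathcal S|+1}|G|$.

Fix $T\in\mathcal T$. We claim that the affine map $(r_j)_{j\in T}\mapsto\sum_{j\in T}a'_{(j,r_j)}$ is injective. Take a vector in the kernel of its linear part. By Lemma 1, $(r_j^S)_{j\in T}=\tau_Sv_T$ with $\tau_S\in\mathbb F_2$ for each $S$. The bit indexed by $S$ then equals $\tau_S\mathbf 1\{T\not\subset S\}$, so $\tau_S=0$ unless $S=S(T)$. The last bit equals $\sum_S\tau_S$, so $\tau_{S(T)}=0$ as well.

Now let $\{T,T'\}$ be a group with union $S$. The bit indexed by $S$ is constantly $\mathbf 1\{j_S\in T\}$ on the image of the map for $T$, and constantly $\mathbf 1\{j_S\in T'\}$ on the image of the map for $T'$. These constants differ, so the two images are disjoint. Each group therefore contributes at most one member to any new fibre, and the new load is at most $m$.

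#### 3.2.2 General Case

Condition (5) couples different fibres, because one union can be split in many ways. We first enlarge the scheme so that the condition can be met.

Let $N$ be odd. Call a function $c$ from collisions to $\mathbb Z_N$ *separable* if
$$c(T,T')=\rho(a_T)+\psi(T\uplus T')$$
for some functions $\rho$ and $\psi$.

**Lemma 2.** *Let $\varphi:\mathcal T\to\mathbb Z_N$ be arbitrary, and let $\eta>0$. There is a closed scheme, called a lift, with the same density, efficiency at least $(1-\eta)e$, and the following properties.*

1. *Its indices and its vector space project onto the old ones, compatibly with the vectors $a_j$. Each fibre projects injectively into an old fibre.*
2. *The pull-back of $\varphi(T)+\varphi(T')$ is separable.*

By the first property, separable functions stay separable under further lifts.

*Proof.* Take a large finite field $\mathbb F$ of characteristic two with $N$ dividing $|\mathbb F|-1$, and a surjective homomorphism $\log:\mathbb F^\times\to\mathbb Z_N$. Let $W_j\in\mathbb F^{KD\times D}$ be $B_j$ with a row $u_j$ appended. For a multiset $U$ of $K$ indices, let $W_U$ be the square matrix with column blocks $W_j$, $j\in U$. The order of the blocks does not affect determinants in characteristic two.

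For a $K$-subset $T$, the cofactors of the last row of $W_T$ form a nonzero vector over $\mathbb F_2$ in the kernel described in Lemma 1. That vector is $v_T$, so $\det W_T=\sum_{j\in T}u_jv_{T,j}$. We may therefore choose the $u_j$ so that $\log\det W_T=\varphi(T)$ for good $T$ and $\det W_T=0$ for the other $K$-subsets. If $U$ has a repeated index, then $\det W_U=0$ automatically.

Put
$$J'=J\times\mathbb F^{D\times KD},\qquad G'=G\times\mathbb F^{KD\times KD},\qquad a'_{(j,r)}=(a_j,W_jr).$$
Declare $\{(j,r_j):j\in T\}$ good if $T$ is good and the square matrix $r_T$ with row blocks $r_j$ is invertible. The sum of this set is $(a_T,Z)$ with $Z=W_Tr_T$. Given $T$ and $Z$, the matrix $r_T$ is determined, which proves the first property. The density is unchanged. The efficiency is multiplied by the proportion of invertible matrices, which is at least $1-2/|\mathbb F|$.

Consider a collision in the lift, lying over $\{T,T'\}$, with union $S$. Place its $2K$ blocks $W_j$ side by side to form $W_S$, and stack the corresponding blocks $r$ to form $r_S$. Both matrices have rank $KD$, and $W_Sr_S=Z+Z=0$. So the columns of $r_S$ are a basis of $\ker W_S$. The maximal minors of a full-rank matrix are proportional to the complementary minors of a basis of its kernel. Hence there is $\kappa(S)\in\mathbb F^\times$ with
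$$\det r_U=\kappa(S)\det W_{S\setminus U}\tag{6}$$
for every choice $U$ of $K$ of the $2K$ blocks.

By (6), $U$ is good exactly when $\det W_U\det W_{S\setminus U}\ne0$. This condition is symmetric in $U$ and $S\setminus U$, so the lift is closed. Also by (6), $\det Z=\kappa(S)\det W_T\det W_{T'}$, that is,
$$\varphi(T)+\varphi(T')=\log\det Z-\log\kappa(S).$$
This is the second property. ∎

*Proof of Proposition 1.* Let $N=2m-1$. Give the members of each fibre distinct labels in $\mathbb Z_N\cup\{\infty\}$. Colour a pair of finite labels $\{i,i'\}$ by $i+i'$, and the pair $\{i,\infty\}$ by $2i$. This is the round-robin schedule: each colour class is a perfect matching of the $2m$ labels.

Let $\varphi_1(T)$ be the label of $T$ if that label is finite, and $0$ otherwise. Let $\varphi_2(T)$ be the indicator of the label $\infty$. With a prime denoting evaluation at $T'$, the colour of a collision is
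$$c(T,T')=(\varphi_1+\varphi_1')+(\varphi_1\varphi_2'+\varphi_1'\varphi_2).$$

Apply Lemma 2 to $\varphi_1$ and then to $\varphi_2$, pulling back the labels each time. In the resulting scheme,
$$\varphi_i+\varphi_i'=\rho_i+\psi_i\qquad(i=1,2),$$
where $\rho_i$ depends only on the fibre and $\psi_i$ only on the union. On good sets define
$$\varphi_3(T)=\varphi_1(T)\varphi_2(T)-\rho_2(a_T)\varphi_1(T)-\rho_1(a_T)\varphi_2(T).$$
Expanding $\psi_1\psi_2=(\varphi_1+\varphi_1'-\rho_1)(\varphi_2+\varphi_2'-\rho_2)$ gives
$$\varphi_1\varphi_2'+\varphi_1'\varphi_2=\psi_1\psi_2-\rho_1\rho_2-(\varphi_3+\varphi_3').$$
A third lift, applied to $\varphi_3$, therefore gives a closed scheme in which the colour is separable, say $c=\rho+\psi$.

Make a collision a group when $\psi(T\uplus T')=0$, and let every remaining good set form a group alone. Condition (5) holds by definition. In the fibre over $b$, the chosen collisions are exactly those of colour $\rho(b)$. That colour class is a perfect matching of the labels, so the fibre splits into at most $m$ groups. Section 3.2.1 now applies. Using $\eta/3$ in each lift completes the proof. ∎

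### 3.3 Construction of the Designs

**Proposition 2.** *Under (A.1) there are designs with the following properties.*

1. *The coherence tends to zero, and $\|X\|^2\le Cn\log d$.*
2. *For an orthogonal projection $\Pi$ of rank $(1/t+o(1))n$,*
$$\|\mathbf Q_K-t\Pi\|_*=o(n),\qquad \|\mathbf Q_k-I\|_*=o(n)\quad\text{for each fixed }k>K.\tag{7}$$
3. *Some $n_0\ge d^{K-1/2}$ of the points are independent and uniform, conditioned on an event of probability at least $1/2$. The other points are deterministic.*

*The first two properties hold uniformly over the random points.*

*Proof.* **Step 1: the template.** Take the family from Theorem 3 with $\varepsilon\le1/2$, and a nontrivial character $\chi:G\to\{\pm1\}$. With probability at least $1-\varepsilon$, $K$ independent uniform indices form a good set. Given this event, their sum is uniform on a subset of $G$ of density at least $1-\varepsilon$. Hence
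$$\Big|\frac1s\sum_j\chi(a_j)\Big|^K\le3\varepsilon .$$

Keep a uniformly random set of $\lfloor t^{-1/K}s\rfloor$ indices. By Markov's inequality, with probability at least $1/2$ all but a $2\varepsilon$ fraction of its $K$-subsets are good. By Hoeffding's inequality and a union bound over the $|G|\le2s^K$ characters, with probability tending to one no character average changes by more than $s^{-1/4}$. Let $\varepsilon\to0$ and write $s$ for the new number of indices. We obtain schemes of load one with $s\to\infty$ and
$$\frac{K!\,|\mathcal T|}{s^K}\to1,\qquad\frac{K!\,|G|}{s^K}\to t,\qquad\max_{\chi\ne1}\Big|\frac1s\sum_j\chi(a_j)\Big|\to0.\tag{8}$$
Assign one of these schemes to each large $d$, so that $s\to\infty$ and $s\le\log d$.

**Step 2: the points.** Let $p$ be the largest prime not exceeding $d/s$, so that $ps/d\to1$. Index $ps$ of the coordinates by $[s]\times\mathbb F_p$. For a character $\chi$ and a polynomial $P$ over $\mathbb F_p$ of degree less than $K$, put
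$$x_{\chi,P}=\sqrt{d/s}\ \sum_{j=1}^s\chi(a_j)\,e_{(j,P(j))}.$$
There are $n_1=|G|p^K\sim tN_K$ such points. Two distinct polynomials agree in fewer than $K$ places, so by (8) the coherence tends to zero. The matrix of these points has $s$ nonzero entries in each row and at most $n_1/p$ in each column, all of magnitude $\sqrt{d/s}$. Its squared norm is therefore at most $dn_1/p\le Cn\log d$.

The matrix $\Gamma^{\circ K}$ is a sum of positive semi-definite matrices, one for each ordered $K$-tuple of coordinates. Keep the tuples whose first components form a good set. Such a tuple determines $P$, so the kept part has entries
$$\mathbf 1\{P=P'\}\,\frac{K!}{s^K}\sum_{T\in\mathcal T}\chi(a_T)\chi'(a_T).$$
The $a_T$ are distinct. By orthogonality of characters, the kept part is $K!|G|/s^K$ times a projection of rank $|\mathcal T|p^K$. The remainder is positive semi-definite, with diagonal entries $1-K!|\mathcal T|/s^K\to0$. Thus $\Gamma^{\circ K}$ is within $o(n_1)$, in trace norm, of $t$ times a projection of rank $(1/t+o(1))n_1$.

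**Step 3: the sample size.** Keep $\min(n_1,\,n-\lceil d^{K-1/2}\rceil)$ of these points. If $\delta\ge1$, this discards $o(n)$ of them. If $\delta<1$, then $\|\Gamma^{\circ K}-I\|_*=o(n)$, and this bound passes to every principal submatrix. Complete the design with $n_0=o(n)$ independent uniform points. With probability tending to one, their matrix has squared norm at most $Cn$, and all new off-diagonal entries of $\Gamma$ are $O(\sqrt{\log d/d})$. Condition on this event. The first and third properties follow.

By interlacing, the spectral distribution of $\Gamma^{\circ K}$ converges weakly to the law with mass $1/t$ at $t$ and the rest at $0$. Both have mean one, so the eigenvalues are uniformly integrable. Taking $\Pi$ to be the spectral projection onto $(t/2,\infty)$ gives $\Gamma^{\circ K}=t\Pi+E$ with $\|E\|_*=o(n)$.

For $k>K$, write
$$\Gamma^{\circ k}=t\Pi\circ\Gamma^{\circ(k-K)}+E\circ\Gamma^{\circ(k-K)} .$$
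The second term has trace norm $o(n)$. The first has diagonal $I-\operatorname{diag}E$. Its off-diagonal part has Frobenius norm at most $t\sqrt n$ times the coherence, and hence trace norm $o(n)$. Together with (4), this proves (7). ∎

### 3.4 Proof for the Training Error

Use the designs of Proposition 2. In this section and the next we compute expectations, and all $o(\cdot)$ terms are uniform over the random points. Put
$$\mathbf R_0=(\tilde\lambda I+t\mu_K\Pi)^{-1}.$$
Removing the degrees below $K$ from $\mathbf K$ changes $\mathbf R$ by a matrix of rank $o(n)$ and norm at most $1/\lambda$. By (7) and dominated convergence, the rest of $\lambda I+\mathbf K$ is within $o(n)$ of $\mathbf R_0^{-1}$ in trace norm. So $\|\mathbf R-\mathbf R_0\|_*=o(n)$, and (7) gives
$$\frac1n\operatorname{Tr}\mathbf R\to R_\star,\qquad\frac1n\operatorname{Tr}(\mathbf Q_K\mathbf R)\to\frac1{\tilde\lambda+t\mu_K},\qquad\frac1n\operatorname{Tr}(\mathbf Q_k\mathbf R)\to R_\star\quad(k>K).\tag{9}$$
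For $k<K$ we have $\mu_{k,d}\operatorname{Tr}(\mathbf Q_k\mathbf R)\le N_k=o(n)$. Since $\mathcal E_{\rm train}=\lambda y^\top\mathbf Ry/n$, its conditional mean is $\lambda\operatorname{Tr}(\mathbf R\mathbf C)/n$. By (9), this converges to the right side of (1).

### 3.5 Proof for the Test Error

Let $\theta_l\in\mathbb R^{N_l}$ be the degree-$l$ coefficient vector of $h_\star$. For $A\in\mathbb R^{N_l\times n}$, summable weights $w_k\ge0$ and $v\ge0$, put
$$\mathcal R_l(A;w,v)=\sum_k\frac{w_k}{N_k}\big\|AY_k-\mathbf 1\{k=l\}I\big\|_F^2+v\|A\|_F^2 .$$
By (12) in Appendix A,
$$\mathbb E\big[\|Ay-\theta_l\|^2\mid X\big]=\mathcal R_l\big(A;(\alpha_{k,d}^2),\sigma^2\big).\tag{10}$$
The degree-$l$ coefficient vector of $\hat h$ is $A_ly$, where $A_l=(\mu_{l,d}/N_l)Y_l^\top\mathbf R$. The normal equations show that $A_l$ minimizes $\mathcal R_l(\,\cdot\,;(\mu_{k,d}),\lambda)$.

**Part I: degrees below $K$.** By (A.4), $\alpha_{k,d}^2\le C\mu_{k,d}$ for all $k$, and $\sigma^2\le C\lambda$. So the conditional mean error of KRR in degree $l$ is at most $C\mathcal R_l(A;(\mu_{k,d}),\lambda)$ for every $A$.

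Choose $Ay=n_0^{-1}\sum_iy_iY_l(x_i)$, where the sum runs over the random points and $Y_l(x)$ is the vector of degree-$l$ harmonics. Before conditioning, this is an unbiased Monte Carlo estimator. Since $\|Y_l(x)\|^2=N_l$, and conditioning at most doubles a nonnegative expectation,
$$\mathbb E\,\mathcal R_l\big(A;(\mu_{k,d}),\lambda\big)\le2(f(1)+\lambda)N_l/n_0=O(d^{-1/2}).$$
The error in the degrees below $K$ therefore tends to zero in mean.

**Part II: degrees above $K$.** Comparing $\hat h$ with the zero function gives $\|\hat h\|_{\mathcal H}^2\le\|y\|^2/\lambda$. Hence the part of $\hat h$ of degree at least $k$ satisfies
$$\|\hat h_{\ge k}\|_{L^2}^2\le\frac{f(1)}{\lambda N_k}\|y\|^2 .\tag{11}$$
For $k=K+1$ the right side has conditional mean $O(1/d)$. The degrees above $K$ thus contribute $\sum_{k>K}\alpha_k^2+o(1)$.

**Part III: degree $K$.** Expanding (10) gives
$$\alpha_{K,d}^2-\frac{2\mu_{K,d}\alpha_{K,d}^2}{N_K}\operatorname{Tr}(\mathbf Q_K\mathbf R)+\frac{\mu_{K,d}^2}{N_K}\operatorname{Tr}(\mathbf R\mathbf Q_K\mathbf R\mathbf C).$$
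Let $\mathbf C_<=\sum_{k<K}\alpha_{k,d}^2\mathbf Q_k$. The matrix $\mathbf R\mathbf C_<\mathbf R\preceq C\,\mathbf R\mathbf K\mathbf R$ has bounded norm and rank $o(n)$. By (7), it contributes $o(n)$ to the last trace.

The matrix $\mathbf R\mathbf Q_K\mathbf R$ also has bounded norm. At a cost of $o(n)$ each time, we may therefore replace $\mathbf C-\mathbf C_<$ by $\tilde\sigma^2I+t\alpha_K^2\Pi$, then $\mathbf Q_K$ by $t\Pi$, and then $\mathbf R$ by $\mathbf R_0$. The limit is
$$\alpha_K^2-\frac{2\delta\mu_K\alpha_K^2}{\tilde\lambda+t\mu_K}+\frac{\delta\mu_K^2(\tilde\sigma^2+t\alpha_K^2)}{(\tilde\lambda+t\mu_K)^2}=\alpha_K^2\Big(1-\frac\delta t\Big)+\frac\delta t\cdot\frac{\alpha_K^2\tilde\lambda^2+t\mu_K^2\tilde\sigma^2}{(\tilde\lambda+t\mu_K)^2}.$$
Since $\delta/t=\min(\delta,1)$, the three parts add up to the right side of (2).

### 3.6 Finishing the Proof

It remains to show concentration given $X$. Let $F$ be either $\mathcal E_{\rm train}^{1/2}$ or $\|(\hat h-h_\star)_{\ge K}\|_{L^2}$. By (11) and the formula for $\mathcal E_{\rm train}$, $F$ is $C/\sqrt n$-Lipschitz in $y$. For fixed $y$, it is $1$-Lipschitz in $h_\star\in L^2$.

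Put $\omega=\xi/\sqrt d$, so that $y=g(X\omega)+z$. Along a unit tangent direction for $\omega$, the derivative of $y$ has norm at most $\|X\|\max_i|g'(\langle x_i,\omega\rangle)|$, and the derivative of $h_\star$ has $L^2$ norm at most $C$. The variables $\langle x_i,\omega\rangle$ are uniformly sub-Gaussian, so the squared maximum has mean at most $(\log d)^C$. The Poincaré inequalities for the unit sphere and the Gaussian measure, together with $\|X\|^2\le Cn\log d$, give
$$\operatorname{Var}(F\mid X)\le\frac{(\log d)^C}d+\frac Cn\to0 .$$
We have already found the limit of $\mathbb E[F^2\mid X]$, so $F^2$ converges to it in probability. With Part I, this proves Theorem 1. Theorem 2 is proved in Appendix C. ∎

## Appendix A. Spherical Harmonics

Let $Q_k$ be the Gegenbauer polynomial normalized by $Q_k(1)=1$. The addition theorem states that
$$\langle Y_k(x),Y_k(x')\rangle=N_kQ_k(\langle x,x'\rangle/d).$$
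For $d\ge3$ the dimensions $N_k$ increase with $k$.

The recurrence
$$zQ_k(z)=\frac{k+d-2}{2k+d-2}\,Q_{k+1}(z)+\frac k{2k+d-2}\,Q_{k-1}(z)$$
shows that $z^k=\sum_{j\le k}c_{kj}Q_j(z)$ with $c_{kj}\ge0$ and $\sum_jc_{kj}=1$, and that $c_{kk}\to1$ for fixed $k$. Each $\mathbf Q_j$ has trace norm $n$, which gives (4). Also $f=\sum_j\mu_{j,d}Q_j$ with $\mu_{j,d}=\sum_k\mu_kc_{kj}$. By dominated convergence, $\sum_j|\mu_{j,d}-\mu_j|\le2\sum_k\mu_k(1-c_{kk})\to0$.

Expand
$$h_\star(x)=\sum_{k\le\deg g}\alpha_{k,d}\sqrt{N_k}\,Q_k(\langle x,\xi\rangle/d).$$
The moments of $\langle x,\xi\rangle/\sqrt d$ converge to the Gaussian moments, so $\alpha_{k,d}\to\alpha_k$. By the addition theorem, $\theta_k=\alpha_{k,d}Y_k(\xi)/\sqrt{N_k}$. Since $\xi$ is uniform,
$$\mathbb E\,\theta_k\theta_l^\top=\mathbf 1\{k=l\}\,\frac{\alpha_{k,d}^2}{N_k}\,I.\tag{12}$$

## Appendix B. Proof of Lemma 1

We first work over a large field $\mathbb F=\mathbb F_{2^b}$. Let $V$ be the vector space generated by symbols $e_{T,j}$, where $T$ is a $K$-subset of $J$ and $j\in T$, subject only to the relations $\sum_{j\in T}e_{T,j}=0$. Choose $D_0\ge\binom{|J|-1}{K-1}$ with $KD_0-1\ge\dim V$, and embed $V$ in $\mathbb F^{KD_0-1}$. Let $B_j$ have the columns $e_{T,j}$ for $T\ni j$, followed by further columns to make $D_0$ in all.

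Fix $T$. The relation indexed by $U$ involves only columns of the matrices $B_j$, $j\in T$, exactly when $U=T$. So the prescribed columns of these matrices satisfy one linear relation and no other, and the further columns can complete them to a spanning set of $\mathbb F^{KD_0-1}$. This is guaranteed by the non-vanishing of a nonzero polynomial in the further columns, of degree independent of $b$. For large $b$ we can make all these polynomials nonzero at once. The kernel for $T$ is then spanned by $v_T$, where $v_{T,j}$ is the coordinate vector indexed by $T$. This proves the lemma over $\mathbb F$.

To descend to $\mathbb F_2$, fix a basis $\beta_1=1,\beta_2,\dots,\beta_b$ of $\mathbb F$ over $\mathbb F_2$, and put $D=bD_0$. Regard $B_j$ as an $\mathbb F_2$-linear map from $\mathbb F_2^D$ to $\mathbb F_2^{KD-b}$. For fixed $j$, the vectors $\beta_iv_{T,j}$ are independent over $\mathbb F_2$. We may therefore append to $B_j$ rows $\ell_{j,2},\dots,\ell_{j,b}$ with
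$$\ell_{j,i}(\beta_{i'}v_{T,j})=\mathbf 1\{i=i',\ j=\min T\}.$$
The new matrices have $KD-1$ rows, and the kernel for $T$ shrinks from $\mathbb Fv_T$ to $\mathbb F_2v_T$. ∎

## Appendix C. Proof of Theorem 2

For $S\succeq0$ and $V\succeq\sigma^2I$, put
$$\Psi(S,V)=\operatorname{Tr}\big(S(S+V)^{-1}\big)=\sum_i\frac{\gamma_i}{1+\gamma_i},$$
where the $\gamma_i$ are the eigenvalues of $V^{-1/2}SV^{-1/2}$. We use three properties.

- **(a)** $\Psi$ is decreasing in $V$ and $\sigma^{-2}$-Lipschitz in $V$ for the trace norm. Indeed, its gradient in $V$ is $-(S+V)^{-1}S(S+V)^{-1}$.
- **(b)** A perturbation of $S$ of rank $r$ changes $\Psi$ by at most $r$, by interlacing.
- **(c)** If $\operatorname{rank}S\le m$ and $\operatorname{Tr}(SV^{-1})\le u$, then $\Psi\le mu/(m+u)$, by Jensen's inequality.

Minimizing (10) over $A$ shows that every linear estimator has mean error at least
$$\alpha_{l,d}^2\Big(1-\frac1{N_l}\operatorname{Tr}\big(\alpha_{l,d}^2\mathbf Q_l\mathbf C^{-1}\big)\Big)\tag{13}$$
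in degree $l$. The trace is at most $n$, so each degree $l>K$ contributes at least $\alpha_l^2-o(1)$.

For $l=K$, put $V=\sigma^2I+\sum_{k>K}\alpha_{k,d}^2\mathbf Q_k$. By (a), the trace in (13) is at most $\Psi(\alpha_{K,d}^2\mathbf Q_K,V)$. It therefore suffices to prove
$$\limsup_{d\to\infty}\frac1n\Psi(\alpha_{K,d}^2\mathbf Q_K,V)\le\frac{\alpha_K^2}{t\alpha_K^2+\tilde\sigma^2}.\tag{14}$$
If $\deg g\le K$, then $V=\sigma^2I$. In this case (14) follows from (c) with $m=\min(n,N_K)\sim n/t$ and $u=n\alpha_{K,d}^2/\sigma^2$.

Suppose instead that the coherence tends to zero. Fix $\Lambda>0$, and let $B$ be obtained from $\mathbf Q_K$ by setting the eigenvalues above $\Lambda$ to zero. Then
$$\operatorname{rank}(\mathbf Q_K-B)\le n/\Lambda,\qquad\|B\|_F^2\le\Lambda n,\qquad0\le B_{ii}\le1 .$$
For fixed $k>K$, (4) shows that $\mathbf Q_k$ is within $o(n)$ in trace norm of
$$\mathbf Q_K\circ\Gamma^{\circ(k-K)}\ \succeq\ B\circ\Gamma^{\circ(k-K)} .$$
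The off-diagonal part of the right side has trace norm at most $n\sqrt\Lambda$ times the coherence, which is $o(n)$.

Put $V_0=\sigma^2I+(\tilde\sigma^2-\sigma^2)\operatorname{diag}B$. We have shown that $V+\Delta\succeq V_0$ for some $\Delta\succeq0$ of trace $o(n)$. By (a) and (b),
$$\Psi(\alpha_{K,d}^2\mathbf Q_K,V)\le\Psi(\alpha_{K,d}^2B,V_0)+n/\Lambda+o(n).$$
Finally,
$$\operatorname{Tr}(BV_0^{-1})=\sum_i\frac{B_{ii}}{\sigma^2+(\tilde\sigma^2-\sigma^2)B_{ii}}\le\frac n{\tilde\sigma^2},$$
because each summand increases with $B_{ii}$. Apply (c) with $m=\min(n,N_K)$, let $d\to\infty$, and then let $\Lambda\to\infty$. This proves (14), and hence (3).

Substituting $\tilde\lambda=\mu_K\tilde\sigma^2/\alpha_K^2$ into (2) gives the right side of (3). ∎
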